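# Size-Independent Asymptotic Convergence of Nonlinear Consensus Averaging on Perfect and Complete $n$-ary Tree Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—On a tree with $N\ge3$ nodes, the optimal weights of the fastest distributed consensus averaging problem have convergence factor larger than $1-4/N$. We show that this barrier can be passed without memory or clocks, by letting each weight depend on the difference across its edge. For every such tree we construct a Lipschitz averaging rule whose worst-case asymptotic convergence factor is at most $1-1/(100\ell^2)$, where $\ell$ is the length of the longest unbranched path. On perfect and complete $n$-ary trees with all branching numbers at least two, this is at most $0.9975$, whatever the size of the network. The bound assumes exact arithmetic and has a prefactor that depends on the tree.

We also show that piecewise smooth rules gain nothing. On every tree and at every time horizon, the optimal linear weights remain optimal among all continuous averaging rules with one-sided partial derivatives at the consensus states.

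## I. INTRODUCTION

In distributed averaging, the nodes of a network compute the mean of their initial values by repeated exchanges with their neighbors. Xiao and Boyd [1] expressed the choice of the fastest symmetric linear iteration as a semidefinite program. This is the Fastest Distributed Consensus (FDC) problem, and its value is the least attainable Second Largest Eigenvalue Modulus (*SLEM*).

Jafarizadeh [2] solved this problem on perfect $n$-ary trees. The optimal weight is $2/(n+2)$ on the edges at the root and $1/(n+1)$ elsewhere, and analogous weights are stated there for complete $n$-ary trees. Related solutions for branches and for reversible Markov chains appear in [3, 4]. Even with these weights, the spectral gap of a perfect tree is exponentially small in its depth.

Faster algorithms are known when the nodes keep extra variables [5] or change their weights according to a common clock [6]. Nonlinear rules need neither, and have been proposed as a way to combine good early and late behavior [7]. However, Olshevsky and Tsitsiklis [8] showed that a differentiable rule is no faster in the worst case than its linearization. They deduced a quadratic lower bound on the path, and asked whether it persists for piecewise smooth or continuous rules.

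This paper shows that those two classes behave very differently on trees. For piecewise smooth rules the optimum is exactly the FDC value. Lipschitz rules can improve the gap of [2] by a factor at least proportional to the number of nodes. Our construction forces every orbit that decays too slowly to land exactly on one invariant curve, along which the motion is fast on average.

Several ingredients are borrowed. The landing step uses the product of shifted Laplacians known from finite-time consensus (see [6]), and the approach to it uses the monotonicity of the generalized power method [9]. The lower bound uses Fiedler's weighting of a tree about its center of gravity [10], with edge lengths as in [11], and a linking argument of the standard kind [12].

Section II fixes the model. Section III states the results and compares them with [2]. Section IV contains the proofs, and Section V lists what remains open.

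## II. PRELIMINARIES

This section introduces averaging rules and two special classes of them.

### A. Averaging Rules on a Tree

Let $(\mathcal V,\mathcal E)$ be a tree with $N\ge3$ nodes. The norm is Euclidean, $\bar x$ is the constant vector with the same sum as $x$, and $X$ is the space of vectors with sum zero.

Orient the edges. For $e=(u,v)$ put $b_e=\mathbf 1_u-\mathbf 1_v$ and $d_e(x)=x_u-x_v$, and let $M_e(x)$ be the sum of $x$ over the side of $e$ containing $u$. The vectors $b_e$ form a basis of $X$, and for $x\in X$,

$$x=\sum_e M_e(x)b_e,\qquad \langle x,z\rangle=\sum_e M_e(x)d_e(z).\tag{1}$$

An *averaging rule* is a map $F:\mathbf R^{\mathcal V}\to\mathbf R^{\mathcal V}$ that preserves the sum, fixes constant vectors, and whose coordinate $F_v$ depends only on the values at $v$ and its neighbors. The network runs $x(t+1)=F(x(t))$.

The flow $M_e(x-F(x))$ can be computed from either side of $e$, so it depends only on $x_u$ and $x_v$. Every averaging rule therefore has the form

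$$F(x)=x-\sum_{e=(u,v)}\phi_e(x_u,x_v)\,b_e,\qquad \phi_e(a,a)=0.\tag{2}$$

If $\phi_e$ depends only on $d=x_u-x_v$, we write $\phi_e(d)$. Define

$$r_t(F)=\sup_{x\ne\bar x}\frac{\|F^t(x)-\bar x\|}{\|x-\bar x\|},\qquad \rho(F)=\limsup_{t\to\infty}r_t(F)^{1/t}.$$

As in [1], $r_1$ is called the *per-step* and $\rho$ the *asymptotic* convergence factor.

### B. Linear Rules

Let $L_w=\sum_e w_eb_eb_e^T$. For the linear rule $I-L_w$, both factors equal the *SLEM*. Optimizing over the scale of $w$ shows that the FDC value is

$$s^*=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\min\{\lambda_{\max}(L_w):\ \langle x,L_wx\rangle\ge\|x\|^2\text{ on }X\}.\tag{3}$$

If one side of $e$ has $k\le N/2$ nodes, testing its centered indicator in (3) gives $w_e\ge k(N-k)/N\ge k/2$. Every tree has a node all of whose branches have at most $N/2$ nodes, and the weights at this node sum to at least $(N-1)/2$. The Rayleigh quotient of its centered indicator gives $\kappa\ge N/2$. Hence

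$$s^*>1-4/N.\tag{4}$$

### C. Two-Slope Rules

A *two-slope rule* $G$ has $\phi_e(d)=w_e^+d$ for $d\ge0$ and $\phi_e(d)=w_e^-d$ for $d\le0$. It is Lipschitz and positively homogeneous, and $G=\nabla H$, where

$$E(x)=\tfrac12\sum_e d_e(x)\,\phi_e(d_e(x)),\qquad H(x)=\tfrac12\|x\|^2-E(x).$$

A unit vector $x\in X$ is an *eigenvector* if $\nabla E(x)=\mu x$ for some $\mu$. In that case $\mu=2E(x)$ and

$$\phi_e(d_e(x))=\mu M_e(x)\quad\text{for all }e.\tag{5}$$

## III. MAIN RESULTS

We state the general bound, specialize it to the networks of [2], and then give the converse result.

### A. Arbitrary Tree Networks

Let $\ell\ge1$ be the largest number of edges in a path whose interior nodes all have degree two.

*Theorem 1.* For every tree with $N\ge3$ nodes there are globally Lipschitz functions $\phi_e:\mathbf R\to\mathbf R$ and a constant $C$, depending on the tree, such that the rule (2) satisfies

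$$\|x(t)-\bar x\|\le C\left(1-\frac1{100\,\ell^2}\right)^t\|x(0)-\bar x\|$$

for every initial vector and every $t\ge0$. Each step multiplies the state by a symmetric stochastic matrix that depends on the state.

The theorem applies to any connected network through a spanning tree.

### B. Perfect and Complete $n$-ary Tree Networks

In a complete $n$-ary tree of depth $m$, each node at depth $i-1$ has $n_i$ children, for $i=1,\dots,m$. The tree is perfect if all $n_i=n$. When all $n_i\ge2$, only the root can have degree two. So $\ell=1$ if $n_1\ge3$, and $\ell=2$ if $n_1=2$.

*Corollary 1.* Every complete $n$-ary tree with all $n_i\ge2$ has a Lipschitz averaging rule with $\rho\le0.9975$. If $n_1\ge3$, it has one with $\rho\le0.99$.

By (4), the gap $1-\rho$ is more than $N/1600$ times the optimal linear gap. Table 1 gives examples.

| $(m,n)$ | Optimal *SLEM* [2] | Bound on $\rho$ | Ratio of gaps exceeds |
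|---|---|---|---|
| (10,2) | 0.99980266 | 0.9975 | 12 |
| (5,3) | 0.99811142 | 0.99 | 5 |
| (10,3) | 0.99999247 | 0.99 | 1300 |
| (5,5) | 0.99974311 | 0.99 | 38 |
| (10,5) | 0.99999992 | 0.99 | 120000 |

Table 1. Optimal linear weights and the rule of Theorem 1 on perfect $n$-ary trees.

### C. Where the Linear Weights Remain Optimal

*Theorem 2.* Let $F$ be an averaging rule on a tree with $N\ge3$ nodes.

(a) With no regularity assumption, $r_1(F)\ge s^*$.

(b) If $F$ is continuous and has finite one-sided partial derivatives at every constant vector, then $r_t(F)\ge(s^*)^t$ for every $t$.

The optimal linear weights give equality in both parts. Part (b) covers continuous rules assembled from finitely many $C^1$ pieces, such as those using maxima, minima or saturation. It extends the optimality of the weights of [2] to all these rules. It also shows that the functions in Theorem 1 cannot all be piecewise smooth in this sense when they beat $s^*$.

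## IV. PROOFS OF MAIN RESULTS

Subsections A–E prove Theorem 1. There the tree is rooted at a *leaf* $o$, with all edges oriented away from $o$, and we use the open convex cone

$$\mathcal K=\{x\in X:\ d_e(x)>0\text{ and }M_e(x)>0\text{ for all }e\}.$$

Subsections F and G prove Theorem 2 and are independent of A–E.

### A. A Fast Monotone Eigenvector

*Lemma 1.* There are a unit vector $h\in\mathcal K$ and positive weights $w$, summing to less than $1/2$ at each node, such that $L_wh=\lambda h$ with $\lambda\ge0.0107/\ell^2$.

*Proof.* Put $\xi=2^{-1/(2\ell)}$ and $\lambda=(1-\xi)^2/8$. By concavity, $1-\xi\ge(1-2^{-1/2})/\ell$, which gives the bound on $\lambda$.

Define positive numbers $M_e$ from the root downward. A node at depth $k$ that has children adds $\xi^k$ to the number on its incoming edge (zero for $o$), and divides the total equally among its outgoing edges. Then $h=\sum_eM_eb_e$ equals $\xi^k$ at such a node and is negative at childless nodes. So $d_e(h)\ge\xi^k(1-\xi)$ on every edge leaving depth $k$, and $h\in\mathcal K$.

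Among the ancestors at depths $j,\dots,k-1$ of a node at depth $k$, at least $\lfloor(k-j-1)/\ell\rfloor\ge(k-j)/\ell-1$ have two or more children. The total on the outgoing edges of that node is therefore at most

$$\sum_{j=0}^k\xi^j\cdot2\xi^{2(k-j)}<\frac{2\xi^k}{1-\xi}.$$

Set $w_e=\lambda M_e/d_e(h)$. Then $L_wh=\lambda h$, and the outgoing weights at any node sum to less than $2\lambda/(1-\xi)^2=1/4$. In particular each incoming weight is less than $1/4$. Finally, normalize $h$. ∎

Fix these $h,w,\lambda$. By Gershgorin's theorem, $c:=1-\lambda_{\max}(L_w)$ is positive. Call a rule *admissible* if

$$\phi_e(d)=w_ed\quad(d\le0),\qquad 0<\phi_e(d)\le w_ed\quad(d>0).$$

For an admissible rule, $F(x)=(I-L_{w'})x$ with state-dependent weights $0<w'\le w$, and this matrix is symmetric and stochastic. Also $\phi_e(d)\le w_ed$ for all $d$, and $d_e(h)>0$. Consequently, on $X$,

$$c\|x\|\le\|F(x)\|\le\|x\|,\qquad \langle h,F(x)\rangle\ge(1-\lambda)\langle h,x\rangle.\tag{6}$$

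### B. Attracting a Half-Space to One Direction

Let $0<\varepsilon\le\frac18\min_ew_e$. Put $\tilde w_e=\varepsilon^2$ on the edge at $o$ and $\tilde w_e=\varepsilon$ elsewhere, and write $\tilde L=L_{\tilde w}$. Let $G$ be the admissible two-slope rule with $w^+=\tilde w$ and $w^-=w$.

For any $x,z$ we have $G(x)-G(z)=(I-L_{w'})(x-z)$ with some $0<w'\le w$. Hence $G$ is 1-Lipschitz and its potential $H$ is convex.

*Lemma 2.* For small $\varepsilon$, the least eigenvalue $\mu$ of $\tilde L$ on $X$ is simple and has a unit eigenvector $y\in\mathcal K$. Moreover, $G^t(x)/\|G^t(x)\|\to y$ uniformly on

$$S=\{x\in X:\ \|x\|=1,\ \langle h,x\rangle\ge0\}.$$

*Proof.* Let $x\in S$ be any eigenvector of $G$, with multiplier $\mu'>0$ in (5). The constants below are independent of $x$ and $\varepsilon$.

By (1), $\max_eM_e$ is positive on the compact set $S$. So some edge has $M_e(x)\ge c_1>0$. By (5), that edge has $d_e(x)>0$, and $\mu'=O(\varepsilon)$.

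By (5) again, every negative $d_e(x)$ is $O(\varepsilon)$. Therefore $x_o\ge\max_vx_v-O(\varepsilon)\ge c_2>0$. On the edge at $o$ we have $M_e(x)=x_o$, so (5) improves the estimate to $\mu'=O(\varepsilon^2)$.

On all other edges, (5) now gives $d_e(x)=O(\varepsilon)$. Thus $x$ is within $O(\varepsilon)$ of the unit vector in the direction $\mathbf 1_o-\mathbf 1/N$. For small $\varepsilon$ all $M_e(x)$ are therefore positive, and by (5) so are all $d_e(x)$. Hence $x\in\mathcal K$ and $\tilde Lx=\mu'x$.

The matrix $\tilde L$ dominates $\varepsilon$ times the Laplacian of the forest obtained by deleting the edge at $o$. So all but one of its eigenvalues on $X$ are at least $c_3\varepsilon$, with $c_3>0$. It follows that $\mu'=\mu$, that $\mu$ is simple, and that $S$ contains at most one eigenvector of $G$.

By (6), $\Gamma(x)=G(x)/\|G(x)\|$ maps $S$ continuously to itself. Convexity gives

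$$H(\Gamma x)-H(x)\ge\|G(x)\|\,\bigl(1-\langle\Gamma x,x\rangle\bigr),$$

and the right side is positive unless $\Gamma x=x$. Every limit point of a $\Gamma$-orbit is thus a fixed point, hence an eigenvector. So $S$ contains exactly one eigenvector $y$, all orbits converge to it, and it is the unique maximizer of $H$ on $S$. By Dini's theorem $H(\Gamma^tx)\to H(y)$ uniformly, and hence $\Gamma^tx\to y$ uniformly. ∎

Fix such an $\varepsilon$. Write the eigenvalues of $\tilde L$ on $X$ as $\mu<\mu_1\le\dots\le\mu_{N-2}<1/8$, and put $\nu=1-\mu$.

### C. Construction of the Rule

We first build a reparametrization $\Theta$ of the ray through $y$. Define $\theta_i\in(0,1]$ by

$$\theta_0=1,\qquad \nu\,\theta_i/\theta_{i-1}=1-\mu/\mu_i\quad(1\le i\le N-2).\tag{7}$$

Let $\Theta_0$ be the following piecewise linear homeomorphism of $(0,\infty)$. For $0\le i\le N-2$, it fixes $\nu^i$, has slope $\theta_i$ on $[\nu^i-\zeta,\nu^i+\zeta]$, and has slope $2-\theta_i$ on the two adjacent intervals of length $\zeta$. Elsewhere it is the identity. Take $\zeta>0$ so small that the intervals $[\nu^i-2\zeta,\nu^i+2\zeta]$ are disjoint subsets of $I_0=(\nu^{N-1},\nu^{-1})$, and that $\Theta_0(a)\ge a/2$ for all $a$.

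Put $J=(1-\zeta,1+\zeta)$. Finitely many dilates $\sigma_jJ$ cover the circle $(0,\infty)/\nu^{\mathbf Z}$. After multiplying the $\sigma_j$ by powers of $\nu$, we may assume that the intervals $\sigma_jI_0$ are disjoint and lie in $(a_0/\nu,1)$ for some $a_0>0$. Define $\Theta(a)=\sigma_j\Theta_0(a/\sigma_j)$ on $\sigma_jI_0$, and $\Theta(a)=a$ elsewhere.

Let $R\ge8$ and $D>0$ be parameters. Choose $A$ large and $A'>0$ small so that $Ah-Ry$ and $a_0y-A'h$ lie in $\mathcal K$. Form a curve $\gamma$ from four consecutive pieces, with $\tau$ measured from the start of each:

1. the segment from $Ah$ to $Ry$, at a small constant speed;
2. the ray from $Ry$ to $a_0y$, traversed as $\Theta(R\nu^\tau)y$;
3. the segment from $a_0y$ to $A'h$, at a small constant speed;
4. the ray $e^{-\lambda\tau}A'h$, for $0\le\tau\le D$.

On every piece, with one-sided derivatives at the corners,

$$\gamma\in\mathcal K,\qquad-\gamma'\in\mathcal K,\qquad M_e(-\gamma')\le w_ed_e(\gamma).\tag{8}$$

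The inequality holds on pieces 1 and 3 if the speeds are small enough, and it is an equality on piece 4. On piece 2, with $a=R\nu^\tau$, we use $\Theta'\le2$, $a\le2\Theta(a)$ and $\ln(1/\nu)\le2\mu$ to get

$$M_e(-\gamma')=\Theta'(a)\,a\ln(1/\nu)\,M_e(y)\le8\Theta(a)\,\mu M_e(y)=8\tilde w_ed_e(\gamma)\le w_ed_e(\gamma).$$

Let $P$ be the total duration. The endpoint is $\beta Ah$ for some $0<\beta<1$. Extend $\gamma$ to $\mathbf R$ by $\gamma(\tau+P)=\beta\gamma(\tau)$. For fixed $R$,

$$\beta^{1/P}\to e^{-\lambda}\quad\text{as }D\to\infty.\tag{9}$$

Each $d_e(\gamma(\tau))$ decreases strictly from $\infty$ to $0$. We may therefore define the rule $F$ by $\phi_e(d)=w_ed$ for $d\le0$ and

$$\phi_e\bigl(d_e(\gamma(\tau))\bigr)=M_e(\gamma(\tau))-M_e(\gamma(\tau+1)).\tag{10}$$

Integrating (8) over $[\tau,\tau+1]$ shows that $F$ is admissible. By (1) and (10),

$$F(\gamma(\tau))=\gamma(\tau+1),\qquad F(\beta x)=\beta F(x).\tag{11}$$

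By (8), $\phi_e$ is locally Lipschitz on $(0,\infty)$. Since $\phi_e(\beta d)=\beta\phi_e(d)$, it is globally Lipschitz, and $\phi_e(d)/d$ has a positive lower bound. Hence there is $q<1$ with

$$\|F(x)\|\le q\|x\|\quad\text{on }X.\tag{12}$$

### D. Exact Capture

Put $\chi=\frac14\min_ed_e(y)$, so that $0<\chi\le1/2$.

*Lemma 3.* There are $R\ge8$, $\delta\in(0,1)$ and an integer $T_1$, all independent of $D$, such that $F^{T_1}(x)$ lies on $\gamma$ whenever $x\in X$ satisfies

$$c\chi R\le\|x\|\le\chi R,\qquad\langle h,x\rangle\ge-\delta\|x\|.\tag{13}$$

*Proof.* We work backward from the landing on $\gamma$. Write

$$\mathcal C_\eta=\{x\in X:\ \|x-\langle x,y\rangle y\|\le\eta\langle x,y\rangle\}.$$

*Last stage.* For $a_0/\nu\le a\le R$, equation (10) reads

$$\phi_e\bigl(\Theta(a)d_e(y)\bigr)=\bigl(\Theta(a)-\Theta(\nu a)\bigr)\,\tilde w_ed_e(y)/\mu.\tag{14}$$

This formula involves neither $R$ nor $D$.

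Let $a\in\sigma_jJ$ and $1\le i\le N-2$. By (7) and (14), every $\phi_e$ is affine with slope $\tilde w_e/\mu_i$ near $\Theta(\nu^{i-1}a)d_e(y)$. So, near $\Theta(a)y$, the map $F^{N-2}$ is affine with linear part

$$\prod_{i=1}^{N-2}\bigl(I-\tilde L/\mu_i\bigr).$$

This product maps $X$ onto the line through $y$. A small neighborhood of $\Theta(a)y$ in $X$ is therefore mapped into $\gamma$.

For each $a\in[2,4]$, the orbit of $ay$ starts as $\Theta(\nu^ta)y$, and $\nu^ta$ enters some $\sigma_jJ$. By continuity and compactness there is $\eta>0$ such that all $x\in\mathcal C_\eta$ with $2\le\langle x,y\rangle\le4$ reach $\gamma$ in a bounded number of steps. Only (14) is used, so $\eta$ and the bound are independent of $R$ and $D$. Shrink $\eta$ so that also

$$\tfrac12\langle x,y\rangle\le d_e(x)/d_e(y)\le2\langle x,y\rangle\quad\text{on }\mathcal C_\eta.$$

*Middle stage.* By (14), $\phi_e(d)=\tilde w_ed$ when $2\le d/d_e(y)\le R$. Thus $F(x)=(I-\tilde L)x$ for $x\in\mathcal C_\eta$ with $4\le\langle x,y\rangle\le R/2$. This matrix preserves $\mathcal C_\eta$ and multiplies $\langle x,y\rangle$ by $\nu\in(1/2,1)$. Such a point reaches the last stage in a number of steps bounded in terms of $R$.

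*First stage.* By Lemma 2, continuity and homogeneity, there are $T$ and $\delta\in(0,1)$ such that $G^T(x)\in\mathcal C_{\eta/2}$ whenever $\langle h,x\rangle\ge-\delta\|x\|$.

If $\|x\|\le\chi R$, then $d_e(x)\le Rd_e(y)$. The flows of $F$ and $G$ then differ only on edges with $0<d_e(x)<2d_e(y)$, where both lie in $[0,\sqrt2]$. So $\|F(x)-G(x)\|\le2N$. Since $G$ is 1-Lipschitz, (6) shows that every $x$ in (13) satisfies

$$\|F^T(x)-G^T(x)\|\le2NT,\qquad\|G^T(x)\|\ge c^{T+1}\chi R,\qquad \|F^T(x)\|\le R/2.$$

For large $R$ it follows that $F^T(x)\in\mathcal C_\eta$ and $4\le\langle F^T(x),y\rangle\le R/2$, so the middle stage applies.

Finally, an orbit that has reached $\gamma$ stays on it by (11). ∎

### E. Proof of Theorem 1

Fix $R$ as in Lemma 3 and put $\rho_0=1-1/(100\ell^2)$. Lemma 1 gives $1-\lambda<e^{-\lambda}<\rho_0$. By (9), we can fix $D$ with $\beta^{1/P}\le\rho_0$. The rule commutes with adding constants, so we may assume $0\ne x(0)\in X$.

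Call $t$ a *checkpoint* if $\|x(t)\|\in\beta^k[c\chi R,\chi R]$ for some $k\in\mathbf Z$. By (6), the norm cannot jump over any of these intervals. By (12), there is then $T_2$, independent of $x(0)$, such that any $T_2$ consecutive times contain a checkpoint.

Let $t_*\le\infty$ be the first checkpoint with $\langle h,x(t)\rangle\ge-\delta\|x(t)\|$. At every earlier checkpoint, (6) gives

$$\delta\|x(t)\|<-\langle h,x(t)\rangle\le(1-\lambda)^t\|x(0)\|.$$

The norm never increases, so for all $t\le t_*+T_1$,

$$\|x(t)\|\le\delta^{-1}(1-\lambda)^{\,t-T_1-T_2-1}\|x(0)\|.\tag{15}$$

If $t_*$ is finite, Lemma 3 and (11) put the orbit on $\gamma$ from time $t_*+T_1$ onward. By (1) and (8), $\|\gamma\|$ is decreasing, and therefore

$$\|\gamma(\tau+t)\|\le\beta^{\lfloor t/P\rfloor}\|\gamma(\tau)\|\le\beta^{-1}\rho_0^t\,\|\gamma(\tau)\|.$$

Combining this with (15) proves the theorem. ∎

### F. Two Inequalities for Two-Slope Rules

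*Lemma 4.* Let $P_i(a)=p_i^\pm a^2$ for $\pm a\ge0$, where $i$ runs over a finite set. Suppose that $\sum_iP_i(a_i)\ge0$ whenever $\sum_ia_i=0$. If $\sum_ia_i=0$ and $0\le z_i\le\sum_{j\ne i}z_j$ for every $i$, then

$$\sum_i\bigl[P_i(a_i+z_i)+P_i(a_i-z_i)\bigr]\ge0.$$

*Proof.* Suppose first that, for some $i$, all $P_j$ with $j\ne i$ are nonnegative, hence convex. Decreasing those $z_j$ within $[0,\infty)$ does not increase the sum. We may thus assume $\sum_{j\ne i}z_j=z_i$, and the claim splits into two instances of the hypothesis.

Otherwise, negative coefficients occur at two different indices. The hypothesis gives $p_i^++p_j^-\ge0$ for $i\ne j$. So these two coefficients have the same superscript, which by symmetry we take to be $+$, and all $p_j^-$ are positive. Put $u_j=1/p_j^-$ and $U_i=\sum_{j\ne i}u_j$. The tuple with entry $U_i$ at $i$ and $-u_j$ elsewhere shows that $p_i^+\ge-1/U_i$.

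List the positive numbers among the $a_j\pm z_j$, with multiplicity, as $x_1,x_2,\dots$, with indices $i_1,i_2,\dots$. If there are none, all these numbers vanish and we are done. Order the list so that $t_q=x_q/U_{i_q}$ is nonincreasing, and put $t_2=0$ if it has only one entry. Let $k_j$ and $k_j'$ be the negative parts of $a_j-z_j$ and $a_j+z_j$. It suffices to show that

$$A:=\sum_qt_qx_q\ \le\ B:=\sum_j(k_j^2+k_j'^2)/u_j.$$

We have $\sum_qx_q=\sum_j(k_j+k_j')$ and $k'_{i_1}=0$. Also $x_1\le\sum_{j\ne i_1}(z_j-a_j)\le\sum_{j\ne i_1}k_j$. Hence

$$A\le(t_1-t_2)x_1+t_2\sum_qx_q\le t_1\sum_{j\ne i_1}k_j+t_2\Bigl(k_{i_1}+\sum_{j\ne i_1}k_j'\Bigr).$$

If $t_2>0$, the term of index $i_2$ in the last bracket is zero, whether or not $i_2=i_1$. The Cauchy–Schwarz inequality gives

$$A\le\bigl(t_1^2U_{i_1}+t_2^2U_{i_2}\bigr)^{1/2}B^{1/2}\le A^{1/2}B^{1/2},$$

where the term with $t_2$ is absent if $t_2=0$. ∎

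*Lemma 5.* There is a nonzero $g\in X$ with the following property. If $\alpha>0$ and the energy of a two-slope rule satisfies $2E(x)\ge\alpha\|x\|^2$ on $X$, then

$$E(x+g)+E(x-g)\ge\alpha\bigl(\|x\|^2+\kappa\|g\|^2\bigr)\quad\text{for all }x\in X.$$

*Proof.* Take a minimizer in (3). Its weights are positive and the tree is bipartite. By the Perron–Frobenius theorem, its largest eigenvalue is simple, with an eigenvector $g$ of strictly alternating signs. Put $l_e=|d_e(g)|>0$. A simple eigenvalue is differentiable and the feasible set in (3) is convex, so first-order optimality gives

$$\sum_ew_el_e^2\ge\kappa\|g\|^2\quad\text{for every feasible }w.\tag{16}$$

Regard each edge as a segment of length $l_e$. Let the point $\omega$ of this metric tree minimize $\sum_v\operatorname{dist}(\omega,v)^2$, and put $f_v=\operatorname{dist}(\omega,v)$. Let $z_1,\dots,z_k$ be the sums of $f$ over the branches at $\omega$. Moving $\omega$ into branch $i$ shows that $z_i\le\sum_{j\ne i}z_j$.

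Let $w_el_e$ be the sum of $f$ over the side of $e$ away from $\omega$. If $\omega$ is interior to $e$, the two sides give the same sum. Extend $x\in X$ linearly along the edges. By Cauchy–Schwarz,

$$\|x\|^2\le\sum_v(x_v-x(\omega))^2\le\sum_vf_v\int_{[\omega,v]}(x')^2=\sum_ew_ed_e(x)^2.$$

So $w$ is feasible. Since $\sum_ew_el_e^2=\|f\|^2$, inequality (16) yields

$$\|f\|^2\ge\kappa\|g\|^2.\tag{17}$$

The sum $E(x+g)+E(x-g)$ depends on $g$ only through the numbers $|d_e(g)|$. If $\omega$ is interior to an edge, replace $g$ by the vector equal to $f$ on one branch and $-f$ on the other. This vector lies in $X$, so the hypothesis and (17) give the claim.

If $\omega$ is a node, replace $g$ by $f$. For $1\le i\le k$, let $P_i(a)$ be the infimum of $2E(u)-\alpha\|u\|^2$ over vectors $u$ supported on branch $i$ with sum $a$. Put $P_0(a)=\alpha a^2/N$ and $z_0=0$.

For every $u\in\mathbf R^{\mathcal V}$ the hypothesis gives $2E(u)-\alpha\|u\|^2+\alpha(\sum_vu_v)^2/N\ge0$. When $u_\omega=0$, the first two terms are additive over the branches. Hence the $P_i$ are finite and satisfy the assumptions of Lemma 4.

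Apply that lemma with $a_1,\dots,a_k$ the branch sums of $u=x-x_\omega\mathbf 1$, and with $a_0=-\sum_{i\ge1}a_i$. We obtain

$$E(u+f)+E(u-f)\ge\alpha\bigl(\|u\|^2-a_0^2/N+\|f\|^2\bigr)=\alpha\bigl(\|x\|^2+\|f\|^2\bigr).$$

Now use (17). ∎

### G. Proof of Theorem 2

*Part (a).* The Markov–Kakutani theorem [13] states that a commuting family of continuous affine self-maps of a nonempty compact convex set in a locally convex space has a common fixed point.

Assume $r=r_1(F)$ is finite. The averaging rules with $r_1\le r$ form a convex set that is compact under pointwise convergence. The maps $F\mapsto F(\cdot+a\mathbf 1)-a\mathbf 1$ thus have a nonempty, compact, convex set of common fixed points. This set is preserved by the maps $F\mapsto a^{-1}F(a\,\cdot)$, $a\ne0$. A second application gives a rule fixed by both families. By (2) that rule is linear, so $r\ge s^*$.

*Part (b): reduction to two slopes.* For $e=(u,v)$ and $d\ne0$, put

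$$Q_e(a,d)=\phi_e(a+d,a)/d=\bigl(F_v(a\mathbf 1+d\mathbf 1_u)-a\bigr)/d.$$

This is continuous in $a$ and has finite limits as $d\to0^\pm$.

Let $Z_{j,k}$ be the set of $a$ for which every $Q_e(a,\cdot)$ oscillates by at most $1/k$ on each of $(0,1/j]$ and $[-1/j,0)$. For each $k$, these closed sets cover $\mathbf R$. By Baire's theorem, some $a_*$ belongs to $\bigcup_j\operatorname{int}Z_{j,k}$ for every $k$. Comparing with $Q_e(a,\pm1/j)$ shows that $Q_e(a,d)$ has joint limits $w_e^\pm$ as $a\to a_*$ and $d\to0^\pm$.

As $\epsilon\to0^+$, the rules $x\mapsto\bigl(F(a_*\mathbf 1+\epsilon x)-a_*\mathbf 1\bigr)/\epsilon$ therefore converge, uniformly on bounded sets, to the two-slope rule $G$ with slopes $w^\pm$. They all have the same $r_t$ as $F$. Since $r_t(G)$ is submultiplicative in $t$,

$$r_t(F)\ge r_t(G)\ge\rho(G)^t.$$

It remains to prove $\rho(G)\ge s^*$.

*Part (b): two-slope rules.* Suppose that $\rho=\rho(G)<s^*$. A minimizer of $2E$ on the unit sphere of $X$, with value $\mu$, satisfies $G(x)=(1-\mu)x$. Positive homogeneity forces $1-\mu\le\rho$. Thus Lemma 5 applies with $\alpha=1-\rho$.

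On $X\times X$ define

$$\Phi_s(x,x')=s\langle x,x'\rangle-H(x)-H(x').$$

A critical point satisfies $G(x)=sx'$ and $G(x')=sx$, so $G^2(x)=s^2x$. For $s\ge s^*$ the only critical point is therefore zero.

For $x\in X$ and $a\ge0$, Lemma 5 and homogeneity give

$$\Phi_s(x+ag,x-ag)\ge(s-\rho)\|x\|^2+a^2\bigl((1-\rho)\kappa-1-s\bigr)\|g\|^2.$$

So $\Phi_s(x,x)\ge0$ for all $s\ge s^*$. Since $(1-s^*)\kappa=1+s^*$, we also get

$$\Phi_{s^*}(x,x')\ge0\quad\text{whenever }x-x'\text{ is a positive multiple of }g.\tag{18}$$

Choose $s_1>s^*$ so large that $\Phi_{s_1}(u,-u)<0$ for every unit $u\in X$. By compactness and homogeneity, there is $k>0$ with $\|\nabla\Phi_s(z)\|\ge k\|z\|$ for all $z\in X\times X$ and $s\in[s^*,s_1]$.

Let $z(\tau)=(x(\tau),x'(\tau))$ solve the Lipschitz differential equation

$$\dot z=-k^{-2}\nabla\Phi_{s_1-\tau}(z),\qquad z(0)=(u,-u),\qquad0\le\tau\le s_1-s^*.$$

Then

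$$\frac{d}{d\tau}\Phi_{s_1-\tau}(z)\le-\langle x,x'\rangle-\|z\|^2\le0.$$

The value of $\Phi$ stays negative, so $x(\tau)\ne x'(\tau)$ throughout. At the final time, the map $u\mapsto(x-x')/\|x-x'\|$ is thus homotopic to the identity of the unit sphere of $X$, and hence surjective. Some final point has $x-x'$ equal to a positive multiple of $g$, while $\Phi_{s^*}<0$ there. This contradicts (18). ∎

## V. CONCLUSION

On every tree, the solution of the FDC problem is optimal among all continuous piecewise smooth averaging rules, at every time horizon. Among Lipschitz rules it can be far from optimal. On perfect and complete $n$-ary trees with branching numbers at least two, the asymptotic convergence factor can be kept below an absolute constant smaller than one.

The construction determines what the model permits and is not offered as a practical protocol. It uses exact arithmetic, and we have not bounded the prefactor $C$, so we claim no gain in the time needed to reach a fixed accuracy. Theorem 1 also gives no improvement on paths. We do not know the infimum of $\rho$ over Lipschitz rules, or whether it is positive on the trees of Corollary 1.
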